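# Minimum description length segmentation without a true model: structural breaks versus long memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimum description length (MDL) procedure that segments a time series into autoregressive pieces, when the true pieces follow no parametric model. They may be nonlinear and may have long memory. For memory parameters at most $d\in(0,1/2)$, and a maximal fitted order $P_n=o(n/\log n)$, the number of breaks is estimated consistently over this class if and only if
$$(n^{2d}/\log n)^{1/(1+2d)}\ll P_n\ll (n/\log n)^{1/2}.$$
Below this window long memory is mistaken for breaks, and above it breaks are mistaken for long memory. The choice $P_n=\lfloor\sqrt n/\log n\rfloor$ works for every $d<1/2$, with no change to the criterion. We also prove strong consistency and locate spectral breaks with bounded error. Above the window we identify the limiting segmentation for level shifts. When the bound on the order is inactive, a mid-sample shift of any fixed size is found if $d<\sqrt2-1$ and missed if $d>\sqrt2-1$.

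**AMS subject classifications:** Primary 62M10; secondary 62G20, 60G25.

**Keywords and phrases:** Autoregressive approximation, long memory, minimum description length, misspecification, multiple change points.

## 1. Introduction

The Auto-PARM procedure of Davis, Lee and Rodriguez-Yam [7] cuts a time series into segments and fits an autoregression to each. The number of breaks, their locations and the orders are chosen together by minimizing a description length. The usual argument for using autoregressions is that they approximate a very wide range of stationary processes. The procedure is therefore meant for data whose pieces are not themselves autoregressive.

The consistency theory does not cover such data. For truly autoregressive pieces, [7] treats a known number of breaks, and Davis, Hancock and Yao [6] treat an unknown number. Davis and Yau [9] prove weak and strong consistency for the more general procedure of [8]. They allow a misspecified noise distribution, but the dynamics of each piece must come from a fixed finite list of parametric models. The results of [2] and [28] on penalized criteria are also parametric.

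Long memory is the main obstacle to a model-free theory. Level shifts can imitate long memory [10], and least squares methods find breaks in long-memory series that have none; see [13] and [16, Proposition 3]. The procedures in [1, 4, 27] choose between long memory and short memory with breaks. When both are present, one can fit parametric long-memory models to the pieces [14, 23], or make the penalty large enough to dominate the dependence [15]. Neither approach says what the MDL criterion for autoregressions does by itself.

We answer that question for fractionally integrated pieces with a general nonlinear short-memory component. The answer depends on the largest order $P_n$ that may be fitted. An explicit window for $P_n$ is necessary and sufficient for consistency, and one sequence lies in the window for every stationary memory parameter. With that sequence, MDL recovers the breaks together with the mean, the linear predictor and the memory parameter of each piece. Weak consistency needs $4+\delta$ moments, and strong consistency under short memory needs $8+\delta$. These are the moments that [9] requires for correctly specified ARMA pieces. For spectral breaks, the location error $O_p(n^\delta)$ of [9] becomes $O_p(1)$.

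The window has a simple explanation. A long-memory piece calls for a high order $p$. An extra segment then costs about $p\log n$, since all its coefficients must be encoded again. A spurious level shift saves about $(n/p)^{2d}$. A true level shift saves only about $n/p$, because a long autoregression can absorb it through a root near one. Consistency requires
$$(n/p)^{2d}\ll p\log n\ll n/p,$$
which is possible for every $d<1/2$. The proofs draw on the theory of autoregressive approximation for a single stationary series [3, 18, 21] and on orthogonal polynomials on the unit circle [22].

Section 2 gives the setting and Section 3 the main results. Section 4 checks the assumptions for linear, nonlinear and fractional processes. The propositions and lemmas of Section 3 are proved in Appendix A.

## 2. Setting and assumptions

Fix $0=\lambda^o_0<\lambda^o_1<\dots<\lambda^o_{m_o+1}=1$. Put $\tau^o_j=\lfloor n\lambda^o_j\rfloor$ and $I^o_j=(\tau^o_{j-1},\tau^o_j]$. Intervals of time are sets of integers. We observe
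$$Y_t=\mu_j+X_{t-\tau^o_{j-1},\,j},\qquad t\in I^o_j,\quad j=1,\dots,m_o+1,\tag{2.1}$$
and set $Y_t=0$ outside $[1,n]$. The pieces need not be independent of each other.

We write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\omega$, and normalize spectral densities so that $\int f$ is the variance. The backshift operator is $B$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. Let $\mathcal K$ be the set of functions $\sum_k x_ke^{ik\omega}$ with $\sum|x_k|+\sum|k||x_k|^2<\infty$. It contains every continuously differentiable periodic function.

**Assumption 1.** For each $j$, $X_{t,j}=(1-B)^{-d_j}\xi_{t,j}$ with $0\le d_j<1/2$. The process $\{\xi_{t,j}\}$ is strictly stationary and ergodic with mean zero. Its spectral density $g_j$ is everywhere positive and belongs to $\mathcal K$.

The $j$-th piece thus has spectral density $f_j=|1-e^{i\omega}|^{-2d_j}g_j$. Put $\bar d=\max_jd_j$.

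**Assumption 2($r$).** Here $r>2$. There is a constant $C$ such that, for each $j$ and all finitely supported real arrays,
$$\Big\|\sum_s x_s\xi_{s,j}\Big\|_{2r}^2\le C\sum_sx_s^2,\qquad \Big\|\sum_{s,t}x_{st}(\xi_{s,j}\xi_{t,j}-E\xi_{s,j}\xi_{t,j})\Big\|_r^2\le C\sum_{s,t}x_{st}^2 .$$

Section 4 derives these bounds from $2r$ moments and a standard weak dependence condition. As in [9], the search uses a minimal relative segment length $\epsilon\in(0,1/2)$.

**Assumption 3.** We have $\lambda^o_j-\lambda^o_{j-1}>\epsilon$ for all $j$, and $(\mu_j,f_j)\ne(\mu_{j+1},f_{j+1})$ for $j\le m_o$.

Let $\mathcal A_p$ be the set of real polynomials of degree at most $p$ with constant term one. For a set of times $I$, define
$$S(I;\phi,c)=\sum_{t\in I}(\phi(B)Y_t-c)^2,\qquad S(I,p)=\min_{\phi\in\mathcal A_p,\ c\in\mathbb R}S(I;\phi,c).$$
For a partition of $[1,n]$ into intervals $I_1,\dots,I_{m+1}$ with orders $p_1,\dots,p_{m+1}$, the criterion is, up to a constant,
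$$\mathrm{MDL}=\log^+m+\sum_{j=1}^{m+1}\Big\{\log n+\log^+p_j+\frac{p_j+2}{2}\log|I_j|+\frac{|I_j|}{2}\log\frac{S(I_j,p_j)}{|I_j|}\Big\}.\tag{2.2}$$
This is the Auto-PARM criterion, with the Gaussian likelihood conditioned on the observed past as in [9].

We minimize (2.2) subject to $|I_j|\ge\lfloor\epsilon n\rfloor$ and $0\le p_j\le P$, where $P=P_n\ge1$. Any minimizer may be used. Its number of breaks is $\hat m$, its break-points are $\hat\tau_j=n\hat\lambda_j$, and its fitted parameters are $\hat\phi_j,\hat c_j,\hat\sigma^2_j$. The window for $P$ is
$$P\to\infty,\qquad \frac{P^{1+2\bar d}\log n}{n^{2\bar d}}\to\infty,\qquad \frac{P^2\log n}{n}\to0.\tag{2.3}$$
The sequence $P=\lfloor\sqrt n/\log n\rfloor$ satisfies (2.3) for every $\bar d<1/2$.

Throughout, $u_n=(n\log n)^{1/2}$. The letter $C$ denotes constants that may depend on the model and on $\epsilon$, but not on $n$ or on the orders.

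## 3. Main results

Theorems 1 and 2 give consistency and rates inside the window. Theorems 3 and 4 describe what happens below and above it, and Theorem 5 states the resulting equivalence.

We start with a single piece and drop the index $j$. For a power series $a$, let $|a|_1$ and $|a|_2$ be the $\ell^1$ and $\ell^2$ norms of its coefficients, and let $\|a\|^2=\int|a(e^{i\omega})|^2f$. Let $\phi_p$ minimize $\|\cdot\|$ over $\mathcal A_p$, and put $\sigma_p^2=\|\phi_p\|^2$. Then $\phi_p$ has no zeros in the closed unit disc, and
$$\|\phi\|^2=\sigma_p^2+\|\phi-\phi_p\|^2\qquad\text{for }\phi\in\mathcal A_p.$$
Define also
$$\sigma^2=\exp\int\log f,\qquad K_p=\sup_{\deg a\le p,\ a(0)=0}\frac{a(1)^2}{\|a\|^2},\qquad w_p(\omega)=1+(p|\omega|)^{-2d},$$
with $K_0=0$.

**Proposition 1.** *Under Assumption 1, $f=\sigma^2/|\phi_\infty|^2$ with $\phi_\infty(z)=(1-z)^db(z)$, where $b$ and $1/b$ are power series in $\mathcal K$ and $b(0)=1$. As $p\to\infty$, $p^d\phi_p(1)$ has a positive limit, and*
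$$\frac{\sigma_p^2}{\sigma^2}=1+\frac{d^2+o(1)}{p},\qquad \frac{\phi_p(1)^2}{K_p}\sim\frac{(1-2d)\sigma^2}{p},\qquad|\phi_p-\phi_\infty|_1\to0.\tag{3.1}$$
*For $p\ge1$ and every real polynomial $a$ of degree at most $p$,*
$$|a|_1^2\le Cp\|a\|^2,\qquad a(1)^2\le Cp^{1-2d}\|a\|^2,\qquad |a|^2f\le Cp\,w_p\|a\|^2,\qquad|\phi_p|^2f\le Cw_p,\tag{3.2}$$
*where the last two inequalities hold on the unit circle.*

A single statistic will control the sampling errors. For a pair $\beta=(a,\nu)$ of a real polynomial and a real number, put $\beta_t=a(B)X_t+\nu$ and $\|\beta\|^2=E\beta_t^2=\|a\|^2+\nu^2$. Let
$$\mathcal B_p=\{(\phi_p,0)\}\cup\{\beta:\deg a\le p,\ \|\beta\|^2\le1/p\}.$$
By Proposition 1,
$$|a|_1\le C,\qquad|a(1)|\le Cp^{-d},\qquad|\nu|\le p^{-1/2}\qquad\text{for }(a,\nu)\in\mathcal B_p.\tag{3.3}$$
With $J$ ranging over the subintervals of $[1,n]$, define
$$M_{n,p}=\max_J\sup_{\beta,\beta'\in\mathcal B_p}\Big\{\Big|\sum_{t\in J}(\beta_t\beta'_t-E\beta_t\beta'_t)\Big|+\frac1{|J|}\Big(\sum_{t\in J}(\beta_t-E\beta_t)\Big)^2\Big\}.$$
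Given another piece $X'$ and a fixed real polynomial $W$ with $W(1)=0$, define $M^W_{n,p}$ in the same way, with the same set $\mathcal B_p$ but with $\beta_t=a(B)W(B)X'_t+\nu$.

**Proposition 2.** *Let Assumptions 1 and 2($r$) hold, and put $\chi_{n,p}=1+n^{2d}/p^{1+2d}$. For $1\le p\le n$,*
$$\|M_{n,p}\|_r\le C(n\chi_{n,p})^{1/2},\qquad\|M^W_{n,p}\|_r\le Cn^{1/2}.$$
*Moreover $M_{n,p}\le CM_{n',p'}$ whenever $n\le n'$ and $p\le p'\le2p$, and the same holds for $M^W$.*

We return to the observed series. Call a time $t$ *clean* if $\tau^o_{j-1}+P<t\le\tau^o_j$ for some $j$, so that $Y_t,\dots,Y_{t-P}$ belong to one piece. The next lemma handles times near the breaks, and the one after it handles clean times.

**Lemma 1.** *Let Assumptions 1 and 2($r$) hold. There is a constant $C$ such that the following holds with probability tending to one. For every $k\ge P$, every set $A$ of times within distance $k$ of $\{\tau^o_0,\dots,\tau^o_{m_o}\}$, every $a$ of degree at most $P$ and every $c$,*
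$$S(A;a,c)\le C(|a|_1^2+c^2)(k+\sqrt n).\tag{3.4}$$
*If $r>2/(1-2\bar d)$, this holds almost surely for all large $n$.*

**Lemma 2.** *Consider pieces $i$ that share a spectral density $f$, and in each an interval $J_i$ of $k_i\ge0$ clean times. Let $k=\sum k_i>0$, and let $M$ bound the statistics $M_{n,P}$ of these pieces. For $\phi\in\mathcal A_P$ and $c\in\mathbb R$, put*
$$Q=k\|\phi-\phi_P\|^2+\sum_ik_i(\phi(1)\mu_i-c)^2.$$
*Then, for $0<\eta\le1$,*
$$\Big|S\Big(\bigcup_iJ_i;\phi,c\Big)-k\sigma_P^2-Q\Big|\le\Big(\eta+\frac{CPM}{\eta k}\Big)Q+\frac{CM}{\eta}.$$
*In particular, if $k\ge n/C$, $PM=o(n)$ and $M=o(u_n)$, then uniformly in $\phi$, $c$ and the intervals,*
$$S\Big(\bigcup_iJ_i;\phi,c\Big)=k\sigma_P^2+(1+o(1))Q+o(u_n).\tag{3.5}$$

**Theorem 1.** *Suppose that Assumptions 1, 2($r$) and 3 hold and that $P$ satisfies (2.3). Then, in probability, $\hat m\to m_o$ and, for every $j$,*
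$$\hat\lambda_j\to\lambda^o_j,\quad|\hat\phi_j-\phi_{\infty,j}|_1\to0,\quad\hat\sigma_j^2\to\sigma_j^2,\quad\frac{\hat c_j}{\hat\phi_j(1)}\to\mu_j,\quad-\frac{\log\hat\phi_j(1)}{\log P}\to d_j .$$
*If in addition $r>\max\{4,2/(1-2\bar d)\}$ and $n^{2\bar d}/P^{1+2\bar d}$ is bounded, these limits hold almost surely.*

*Proof.* The last condition in (2.3) gives $P\log n=o(u_n)$ and $Pu_n=o(n)$. Both are used repeatedly.

We first choose $W$. If $f_i\ne f_j$, then, since $x>1+\log x$ for $x\neq1$,
$$\int|\phi_{\infty,j}|^2f_i=\sigma_j^2\int f_i/f_j>\sigma_j^2\{1+\log(\sigma_i^2/\sigma_j^2)\}.$$
By the Fejér–Riesz theorem there is a real polynomial $W$ of degree $L$ with $|W|^2=1-\cos^{2L}(\omega/2)$. It has $|W|\le1$ and $W(1)=0$. Fix $L$ large and $\eta>0$ small so that
$$\alpha_{ji}:=(1-2\eta)\int|\phi_{\infty,j}W|^2f_i>\sigma_j^2\{1+\log(\sigma_i^2/\sigma_j^2)\}\qquad\text{whenever }f_i\ne f_j.\tag{3.6}$$

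Call an order $p$ *relevant* for piece $j$ if $1\le p\le P$ when $d_j=0$, and if $P/2\le p\le P$ when $d_j>0$. Let $M$ be the maximum of $M_{n,p}$ over all pieces and their relevant orders, and of $M^W_{n,P}$ over all pairs of pieces.

By Proposition 2, we may round orders up to powers of two. For $d_j>0$ this leaves boundedly many orders, each with $\chi_{n,p}=o(\log n)$. For $d_j=0$ it leaves $O(\log n)$ orders, each with $\chi_{n,p}\le2$. Hence
$$\|M\|_r\le o(u_n)+C(\log n)^{1/r}\sqrt n=o(u_n).$$
Under the additional conditions, $\chi_{n,p}$ is bounded over the relevant orders. Then $\max_{2^{l-1}<n\le2^l}M/u_n$ has $r$-th moment $O(l^{1-r/2})$, which is summable, so $M=o(u_n)$ almost surely.

By the subsequence criterion, it now suffices to argue on a sample path on which $M=o(u_n)$ and (3.4) holds. Since $\hat m$ is bounded, we may also assume that $\hat m$ is constant and that the $\hat\lambda_j$ converge.

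Evaluate (2.2) at the true partition with all orders equal to $P$. Taking $(\phi,c)=(\phi_{P,i},\phi_{P,i}(1)\mu_i)$ in (3.4) and (3.5) gives
$$\min\mathrm{MDL}\le\frac12\sum_i|I^o_i|\log\sigma_{P,i}^2+o(u_n).\tag{3.7}$$

*Step 1. Each fitted segment has essentially one spectral density.* Let $I$ be a fitted segment, with fitted values $(p,\phi,c)$, and put $l_i=\lim|I\cap I^o_i|/n$. The clean times of $I$ in piece $i$ form an interval $J_i$, of length $k_i$ say. By the definition of $M$,
$$S(J_i;\phi,c)\ge(k_i-PM)_+\int|\phi|^2f_i.$$
Since $\int\log|\phi|\ge0$, Jensen's inequality gives, with $l=\sum l_i$,
$$\liminf\ \log\frac{S(I,p)}{|I|}\ \ge\ \int\log\Big(\sum_i\frac{l_i}{l}f_i\Big)\ \ge\ \sum_i\frac{l_i}{l}\log\sigma_i^2.$$
The second inequality is strict unless all $f_i$ with $l_i>0$ coincide. Multiply by $l$, sum over the fitted segments and compare with (3.7). It follows that these $f_i$ do coincide, and that $S(I,p)/|I|\to\sigma_j^2$, where $j$ is an index with the largest $l_j$. We call $j$ the *main piece* of $I$.

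*Step 2. Each fitted segment lies essentially in its main piece.* Call piece $i$ *foreign* if $f_i\neq f_j$, and write $\sum'$ for a sum over foreign pieces. By Step 1, $k_i=o(n)$ for these pieces. In this step the norm and the predictors are those of piece $j$, and $\Delta=\phi-\phi_P$.

Let $i$ be foreign, and apply $W(B)$ to the residuals on $J_i$. This removes constants and does not increase the sum of squares. Let $J_i'$ be $J_i$ without its first $L$ points, and put $Z_t=W(B)Y_t$. Then
$$\begin{aligned}S(J_i;\phi,c)&\ge\sum_{t\in J'_i}(\phi(B)Z_t)^2\ \ge\ (1-\eta)\sum_{t\in J'_i}(\phi_P(B)Z_t)^2-\eta^{-1}\sum_{t\in J'_i}(\Delta(B)Z_t)^2\\&\ge\alpha_{ji}k_i-C-M-\eta^{-1}(Ck_i+PM)\|\Delta\|^2\\&=\alpha_{ji}k_i-o(u_n)-o(n)\|\Delta\|^2.\end{aligned}$$
Here we used that $|W|^2f_i$ is bounded above and $f_j$ is bounded below.

Apply (3.5) to the pieces that are not foreign, and note that their $Q$ is at least $n\|\Delta\|^2/C$. Adding the bounds gives $S(I,p)\ge|I|\sigma_P^2+y$, where
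$$y=(1-o(1))Q+{\sum}'(\alpha_{ji}-\sigma_P^2)k_i-o(u_n).$$
Clearly $y\ge-o(n)$, and Step 1 gives $y\le o(n)$. We may therefore linearize the logarithm, and (3.6) yields
$$\begin{aligned}|I|\log\frac{S(I,p)}{|I|}-\sum_i|I\cap I^o_i|\log\sigma_{P,i}^2&\ge(1+o(1))\frac{y}{\sigma_P^2}-{\sum}'k_i\log\frac{\sigma^2_{P,i}}{\sigma_P^2}-O(P)\\&\ge C^{-1}\Big(Q+{\sum}'k_i\Big)-o(u_n).\end{aligned}$$
Sum over the fitted segments and use (3.7). For each of them we obtain
$$Q+{\sum}'k_i=o(u_n),\qquad\text{and hence}\qquad\|\phi-\phi_P\|^2=o(1/P).\tag{3.8}$$

By Proposition 1, this gives $|\phi-\phi_\infty|_1\to0$ and $\phi(1)\sim\phi_P(1)\asymp P^{-d_j}$. It also gives $(c/\phi(1)-\mu_j)^2=o(u_nP^{2d_j}/n)\to0$. If $d_j>0$, then $\sigma_p^2-\sigma_P^2=o(1/P)$ and (3.1) force $p\sim P$.

If $f_i=f_j$ and $\mu_i\ne\mu_j$, then $Q\ge\frac12\min(k_i,k_j)\phi(1)^2(\mu_i-\mu_j)^2$. So, for the neighbors $i=j\pm1$,
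$$|I\cap I^o_i|=o(u_n)\ \text{ if }f_i\ne f_j,\qquad|I\cap I^o_i|=o(u_nP^{2d_j})\ \text{ if }f_i=f_j.\tag{3.9}$$
Both bounds are $o(n)$, so $I$ meets no further piece. It follows that every true piece is the main piece of one or more consecutive fitted segments. It remains to exclude more than one.

*Step 3. Merging.* Suppose that adjacent fitted segments $I_1,I_2$, with orders $p_1,p_2$, have the same main piece $j$. Put $I_0=I_1\cup I_2$ and $p=\max(p_1,p_2,1)$. By Step 2 this order is relevant, and $P^{2d_j}\le 2p^{2d_j}$. For $\beta=(a,\nu)$, let $\tilde\beta_t=a(B)(Y_t-\mu_j)+\nu$. We claim that, for $I=I_0,I_1,I_2$,
$$\sup_{\beta,\beta'\in\mathcal B_p}\Big|\sum_{t\in I}\tilde\beta_t\tilde\beta'_t-|I|\,E\beta_0\beta'_0\Big|=o(u_n).\tag{3.10}$$
There are three kinds of times in $I$.

- Clean times in piece $j$ contribute an error of at most $M$.
- Times that are not clean, or that lie in a foreign neighbor, are within distance $o(u_n)$ of some $\tau_i^o$. They contribute $o(u_n)$ by (3.3) and (3.4).
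- Clean times in a neighbor $i$ with $f_i=f_j$ form an interval of length $k=o(u_np^{2d_j})$. There $\tilde\beta_t$ is the process $\beta_t$ of that piece plus the constant $(\mu_i-\mu_j)a(1)$. By (3.3), the error is at most
$$M+Cp^{-d_j}\{kp^{-1/2}+(kM)^{1/2}\}+Ckp^{-2d_j}=o(u_n).$$

This proves (3.10).

Put $T_I=S(I;\phi_p,\phi_p(1)\mu_j)-|I|\sigma_p^2$. Then $T_I=o(u_n)$ and $T_{I_0}=T_{I_1}+T_{I_2}$. Every fit of order at most $p$ has residuals $\phi_p(B)(Y_t-\mu_j)+\tilde\beta_t$ with $a(0)=0$, and such a $\beta$ is orthogonal to $(\phi_p,0)$. By (3.10), its sum of squares on $I$ is
$$|I|\sigma_p^2+T_I+|I|\|\beta\|^2+o(u_n)\big(\sqrt p\,\|\beta\|+p\|\beta\|^2\big).$$
Now $pu_n=o(n)$ and $2u_n\sqrt p\,\|\beta\|\le n\|\beta\|^2+p\log n$. Minimizing over fits of order $p'\le p$ gives
$$S(I,p')=|I|\sigma_p^2+T_I+(1+o(1))|I|(\sigma_{p'}^2-\sigma_p^2)+o(p\log n).$$

Since $p_i$ is at least as good as $p$ on $I_i$, we have $S(I_i,p_i)\le S(I_i,p)+O(p\log n)$. Thus $n(\sigma_{p_i}^2-\sigma_p^2)=O(p\log n)$. As $T_I^2/n=o(\log n)$, a Taylor expansion gives, for $i=1,2$ and all three intervals,
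$$|I|\log\frac{S(I,p_i)}{|I|}=|I|\log\sigma_p^2+\frac{T_I+|I|(\sigma_{p_i}^2-\sigma_p^2)}{\sigma_p^2}+o(p\log n).\tag{3.11}$$

Consider the two models that replace $I_1,I_2$ by $I_0$, one with order $p_1$ and one with order $p_2$. Average their MDL values with weights $|I_1|/|I_0|$ and $|I_2|/|I_0|$. By (3.11), the averaged likelihood term equals that of the fitted model up to $o(p\log n)$. A segment of order $p_i$ has penalty $\frac12(p_i+4)\log n+O(p)$. So the average exceeds the minimum of (2.2) by at most
$$-\sum_{i=1,2}\Big(1-\frac{|I_i|}{|I_0|}\Big)\frac{p_i+4}{2}\log n+o(p\log n)\le-\frac\epsilon4\,p\log n+o(p\log n).$$
This is negative for large $n$, a contradiction. Hence $\hat m=m_o$. The remaining limits were obtained in Steps 1 and 2. □

**Theorem 2.** *Suppose that Assumptions 1, 2($r$) and 3 and condition (2.3) hold. If $f_j\ne f_{j+1}$ or $d_j=0$, then $\hat\tau_j-\tau^o_j=O_p(1)$. Otherwise $\hat\tau_j-\tau^o_j=o_p(u_nP^{2d_j})$.*

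*Proof.* The second claim is (3.9). For the first, let $\theta=(\phi,c,s)$ and
$$\ell_t(\theta)=\log s+(\phi(B)Y_t-c)^2/s.$$
Write $\hat\theta_i$ for the fitted parameters and $\theta_{L,i}=(\phi_{L,i},\phi_{L,i}(1)\mu_i,\sigma^2_{L,i})$. Put $\tau=\tau_j^o$, and let $\mathrm{av}_k$ denote the average over $t=\tau+1,\dots,\tau+k$, for $k\le|I^o_{j+1}|$.

Suppose $\hat\tau_j=\tau+k$ with $k\ge1$. With probability tending to one, moving $\hat\tau_j$ to $\tau$ is admissible. The move changes the penalty by at most $CPk/n$. Hence
$$\mathrm{av}_k\{\ell_t(\hat\theta_j)-\ell_t(\hat\theta_{j+1})\}\le CP/n.\tag{3.12}$$

Let $H_l^2=\sup_k\mathrm{av}_kY_{t-l}^2$. The dominated ergodic theorem, applied to each piece, gives $EH_l^2\le C$ uniformly in $l$ and $n$. For $i=j,j+1$, Minkowski's inequality bounds $\sup_k[\mathrm{av}_k\{(\hat\phi_i-\phi_{L,i})(B)Y_t\}^2]^{1/2}$ by
$$|\hat\phi_i-\phi_{P,i}|_2\Big(\sum_{l\le P}H_l^2\Big)^{1/2}+\sum_l|(\phi_{P,i}-\phi_{L,i})_l|\,H_l .$$
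The first term is $o_p(1)$ by (3.8). The second has mean at most $C|\phi_{P,i}-\phi_{L,i}|_1$. Together with (3.1) and Theorem 1, this shows that for every $\eta>0$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\Pr\Big(\sup_k\mathrm{av}_k|\ell_t(\hat\theta_i)-\ell_t(\theta_{L,i})|>\eta\Big)=0.$$

For fixed $L$, the terms $\ell_t(\theta_{L,j})-\ell_t(\theta_{L,j+1})$ with $t>\tau+L$ form a stationary ergodic sequence, and the first $L$ terms are bounded in probability. As $L\to\infty$, the mean of this sequence tends to
$$\int\Big(\frac{f_{j+1}}{f_j}-1-\log\frac{f_{j+1}}{f_j}\Big)+\frac{\phi_{\infty,j}(1)^2(\mu_{j+1}-\mu_j)^2}{\sigma_j^2},$$
which is positive under our hypothesis. By the ergodic theorem, the limiting probability that (3.12) holds for some $k\ge k_0$ tends to zero as $k_0\to\infty$. The case $\hat\tau_j<\tau$ follows in the same way, using stationarity and the ergodic theorem in reversed time. □

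We next consider bounds $P$ below the window. These include every fixed bound.

**Theorem 3.** *Let $m_o=0$ and $d>0$, and let Assumptions 1 and 2($r$) hold. Suppose that the finite-dimensional distributions of $n^{-1/2-d}\sum_{t\le nx}X_t$ converge to those of a nonzero multiple of fractional Brownian motion. If*
$$P^{1+2d}n^{-2d}\log n\to\kappa<\infty,$$
*then $\liminf\Pr(\hat m\ge1)>0$. If $\kappa=0$, then $\Pr(\hat m\ge1)\to1$.*

*Proof.* The hypothesis implies $P^2\log n=o(n)$, and Proposition 2 gives $M_{n,P}=o_p(n/P)$. Let $(p,\phi,c)$ be the best model with no break, and let $S$ be its sum of squares. Comparison with order $P$, using Lemmas 1 and 2, gives
$$S\le n\sigma_P^2+O_p(M_{n,P}+\sqrt n+P\log n)=n\sigma_P^2+o_p(n/P).$$
Lemma 2 with $\eta=1/2$ now yields $\|\phi-\phi_P\|^2=o_p(1/P)$. By Proposition 1, $|\phi|_1=O_p(1)$ and $\phi(1)=(1+o_p(1))\phi_P(1)$, where $\phi_P(1)\ge P^{-d}/C$.

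Let $h=\lfloor n/2\rfloor$. Put $s_t=1$ for $t\le h$ and $s_t=-h/(n-h)$ for $t>h$, so that $\sum s_t=0$ and $\sum s_t^2\le n$. Let $Z_l=n^{-1/2}\sum_{t\le n}s_tY_{t-l}$. Then $n^{-d}Z_0$ has a nondegenerate normal limit. The difference $Z_l-Z_0$ involves only observations within distance $l$ of $h$ or $n$, so $\max_{l\le P}|Z_l-Z_0|=O_p(P/\sqrt n)$. Therefore
$$Z:=n^{-1/2}\sum_{t\le n}s_t(\phi(B)Y_t-c)=\phi(1)Z_0+o_p(1).$$

Split the sample at $h$, keep $\phi$ and refit the two intercepts. The total sum of squares falls by at least $Z^2$. By concavity of the logarithm, the likelihood term in (2.2) falls by at least $nZ^2/(2S)$. The penalty rises by at most $3P\log n$. So $\hat m\ge1$ whenever
$$(n^{-d}Z_0)^2>CP^{1+2d}n^{-2d}\log n+o_p(1),$$
and both claims follow. □

**Remark 1.** The gain of order $(n/P)^{2d}$ was obtained using only $P^2\log n=o(n)$, so it is also present inside the window. If segments could share their autoregressive coefficients, a level shift would cost only $O(\log n)$ and spurious breaks would return. The cost of encoding the coefficients again is essential for Theorem 1.

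For bounds above the window, we consider level shifts in long-memory noise. Let $\boldsymbol\lambda$ be a partition of $[0,1]$ into intervals of lengths $l_i\ge\epsilon$. Put $h_i=1-d$ if the interior of the $i$-th interval contains some $\lambda^o_j$, and $h_i=d$ otherwise. For $0<\kappa\le\infty$, define
$$\Phi_\kappa(\boldsymbol\lambda)=\sum_i\min_{0<x\le\kappa}\frac12\Big(\frac{l_ih_i^2}{x}+x\Big).$$
We always have $\Phi_\kappa\ge\sum_ih_i\sqrt{l_i}$, with equality if $\kappa\ge1$. The distance between two partitions is the Hausdorff distance between their sets of endpoints.

**Theorem 4.** *Let Assumptions 1, 2($r$) and 3 hold, and let all pieces have the same spectral density, with $d>0$. Suppose that $P(\log n/n)^{1/2}\to\kappa\in(0,\infty]$, and that either*

*(a) $P=o(\sqrt n)$, or*

*(b) the pieces are independent Gaussian processes and $P=o(n/\log n)$.*

*Then the distance from $\hat{\boldsymbol\lambda}$ to the set of minimizers of $\Phi_\kappa$ tends to zero in probability.*

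Case (b) is reduced to case (a) by the following lemma.

**Lemma 3.** *In case (b), with probability tending to one, no selected order exceeds $p_0=\lfloor n^{1/2}(\log n)^{-1/4}\rfloor$.*

*Proof of Theorem 4.* Replacing $P$ by $\min(P,p_0)$ does not change $\kappa$, so it suffices to treat (a). Here $\chi_{n,P}$ is bounded, and $M_{n,P}=O_p(\sqrt n)$ for each piece. We may therefore argue on a path on which (3.4) and (3.5) hold.

Let $I$ be an interval with $|I|\ge\lfloor\epsilon n\rfloor$. Suppose it has $k_i$ clean times in piece $i$, and put $k=\sum k_i$. Let $v$ be the variance of the levels $\mu_i$ under the weights $k_i/k$. For $\phi=\phi_p+a\in\mathcal A_p$,
$$\min_cQ/k=\sigma_p^2-\sigma_P^2+\|a\|^2+v(\phi_p(1)+a(1))^2.$$
For a given value of $a(1)$, the least value of $\|a\|^2$ is $a(1)^2/K_p$. So the minimum of the last two terms is $v\phi_p(1)^2/(1+vK_p)$.

For $p\geq1$ the minimizer has $\|a\|^2\le\phi_p(1)^2/K_p\le C/p$, so its $|\phi|_1$ and $c$ are bounded. By (3.4), the times that are not clean add only $o(u_n)$ to its sum of squares. Since $n(\sigma_P^2-\sigma^2)=O(u_n)$, (3.5) gives, uniformly in $I$ and $p\le P$,
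$$S(I,p)=|I|\sigma^2+(1+o(1))|I|R(p,v)+o(u_n),\qquad R(p,v)=\sigma_p^2-\sigma^2+\frac{v\phi_p(1)^2}{1+vK_p}.\tag{3.13}$$
The function $R$ increases with $v$. By (3.1), $pR(p,0)\to\sigma^2d^2$. If $v$ stays away from zero, then
$$pR(p,v)\to\sigma^2(d^2+1-2d)=\sigma^2(1-d)^2.$$

Put
$$\Lambda(I,p)=\frac{|I|}2\log\frac{S(I,p)}{|I|\sigma^2}+\frac p2\log|I|,$$
so that $\mathrm{MDL}=\frac n2\log\sigma^2+\sum_j\Lambda(I_j,p_j)+O(\log n)$. Suppose that $I/n$ converges to an interval of length $l$ with coefficient $h\in\{d,1-d\}$, and that $p(\log n/n)^{1/2}\to x$. If $h=1-d$, then $v$ stays away from zero. So (3.13) gives $\Lambda/u_n\to\infty$ if $x\in\{0,\infty\}$, and otherwise
$$\liminf\Lambda(I,p)/u_n\ge\tfrac12(lh^2/x+x).$$
This bound is attained in the limit when $I=(\lfloor n\lambda\rfloor,\lfloor n\lambda'\rfloor]$ with $\lambda,\lambda'$ fixed, because then $v=0$ whenever $h=d$.

Thus the minimum of $(\mathrm{MDL}-\frac n2\log\sigma^2)/u_n$ has upper limit at most $\inf\Phi_\kappa$. Along a subsequence with $\hat{\boldsymbol\lambda}\to\boldsymbol\lambda$, it has lower limit at least $\Phi_\kappa(\boldsymbol\lambda)$. Every limit point of $\hat{\boldsymbol\lambda}$ is therefore a minimizer. □

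**Corollary 1.** *In Theorem 4, let $\kappa\ge1$, $m_o=1$ and $\lambda=\lambda_1^o$. Put*
$$d^*=\frac1{1+\sqrt\lambda+\sqrt{1-\lambda}}.$$
*If $d<d^*$, then $\hat m\to1$ and $\hat\lambda_1\to\lambda$ in probability. If $d>d^*$, then $\hat m\to0$ in probability, whatever the size of the shift. For $\lambda=1/2$, the threshold is $d^*=\sqrt2-1$.*

*Proof.* Let $[\lambda-x,\lambda+y]$ be the cell of a partition that has $\lambda$ in its interior, with $x=y=0$ if $\lambda$ is an endpoint. By strict subadditivity of the square root,
$$\Phi_\kappa\ge G(x,y):=(1-d)\sqrt{x+y}+d\sqrt{\lambda-x}+d\sqrt{1-\lambda-y},$$
with equality only if the partition has no further points. The function $G$ is concave on $[0,\lambda]\times[0,1-\lambda]$. Since $d<1-d$, its values at $(\lambda,0)$ and $(0,1-\lambda)$ exceed $G(0,0)$.

The other two corners correspond to the true partition and the trivial one. Their values are $d(\sqrt\lambda+\sqrt{1-\lambda})$ and $1-d$. If these differ, the corner with the smaller value is the unique minimizer. □

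**Theorem 5.** *Fix $d\in(0,1/2)$ and a sequence $1\le P=o(n/\log n)$. The following are equivalent.*

*(i) $\hat m\to m_o$ in probability for every $\epsilon$ and every series that satisfies Assumptions 1, 3 and 2($r$) for some $r>2$, and has $\bar d\le d$.*

*(ii) $P^{1+2d}n^{-2d}\log n\to\infty$ and $P^2n^{-1}\log n\to0$.*

*If (ii) fails, then (i) already fails for independent Gaussian ARFIMA$(0,d,0)$ pieces.*

*Proof.* Theorem 1 shows that (ii) implies (i). For the converse, take Gaussian ARFIMA$(0,d,0)$ pieces. They satisfy the hypotheses of Theorems 3 and 4 by Section 4, and the proofs of those theorems apply along subsequences. If the first limit in (ii) fails, Theorem 3 contradicts (i).

If the second limit fails, pass to a subsequence on which $P(\log n/n)^{1/2}\to\kappa\in(0,\infty]$. Take $m_o+1$ pieces of equal length with alternating means, and let $\epsilon=1/\{2(m_o+1)\}$. Every partition with at least $m_o$ breaks has
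$$\Phi_\kappa\ge d(m_o+1)\sqrt\epsilon=d\sqrt{(m_o+1)/2}.$$
The value of $\Phi_\kappa$ at the trivial partition does not depend on $m_o\geq1$. For large $m_o$, Theorem 4 therefore gives $\Pr(\hat m<m_o)\to1$ along the subsequence. □

**Remark 2.** The theorems concern fixed breaks and a fixed $\epsilon$. A break must change the mean or the autocovariances, since (2.2) is built from second-order statistics. Antipersistent pieces and the Yule–Walker version of the criterion are not covered. The latter can be inconsistent even for autoregressive data [6].

## 4. Applications

### 4.1. Linear and nonlinear short-memory processes

Let $\zeta_t=G(e_t,e_{t-1},\dots)\in L^q$ have mean zero, where the $e_t$ are iid random elements. Following Wu [24], let $\delta_q(k)$ be the $L^q$ norm of the change in $\zeta_k$ when $e_0$ is replaced by an independent copy. Consider the condition
$$\sum_{k\ge0}(k+1)\delta_q(k)<\infty.\tag{4.1}$$

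**Proposition 3.** *Let $\zeta^{(1)},\dots,\zeta^{(h)}$ be functions of the same iid sequence, each satisfying (4.1) with some $q>4$. Let $\xi_t=\sum_iA_i(B)\zeta^{(i)}_t$, where the $A_i$ are real power series in $\mathcal K$. If $\xi$ has an everywhere positive spectral density, then $(1-B)^{-d}\xi_t$ satisfies Assumptions 1 and 2($q/2$) for every $d\in[0,1/2)$.*

*Proof.* We use the martingale decomposition of [24]; related bounds for quadratic forms appear in [26]. Let $\delta(k)$ be the largest of the $h$ coefficients $\delta_q(k)$.

The cross-covariances of the $\zeta^{(i)}$ at lag $l$ are at most $\sum_k\delta(k)\delta(k+|l|)$ in absolute value, so their cross-spectra are in $\mathcal K$. As $\mathcal K$ is an algebra (see Appendix A), Assumption 1 holds. Convolution with $A_i$ is bounded on $\ell^2$, in either index of an array. It therefore suffices to prove the two inequalities for $\zeta_s$ and $\zeta_s\zeta'_t$, where $\zeta,\zeta'$ are any two of the processes.

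Let $\mathcal P_i=E(\cdot\mid e_s,s\le i)-E(\cdot\mid e_s,s<i)$. Then $\zeta_s=\sum_{k\ge0}\mathcal P_{s-k}\zeta_s$, and $\|\mathcal P_{s-k}\zeta_s\|_q\le\delta(k)$. For fixed $k$ these terms are martingale differences, so Burkholder's inequality gives
$$\Big\|\sum_sx_s\zeta_s\Big\|_q\le C|x|_2\sum_k\delta(k).\tag{4.2}$$

For the quadratic form, fix $k,l$. Put $U_i=\mathcal P_i\zeta_{i+k}$, $V_i=\mathcal P_i\zeta'_{i+l}$ and $y_{ii'}=x_{i+k,i'+l}$. The sums of $y_{ii'}U_iV_{i'}$ over $i<i'$ and over $i>i'$ are martingales in the larger index. Two uses of Burkholder's inequality and one of Hölder's bound their $L^{q/2}$ norms by $C|x|_2\delta(k)\delta(l)$.

Replacing $e_{i-s}$ by an independent copy changes $U_iV_i$ by at most $2\delta(k+s)\delta(l)+2\delta(k)\delta(l+s)$ in $L^{q/2}$. By (4.2) in $L^{q/2}$, the centered diagonal sum has norm at most
$$C|x|_2\sum_{s\ge0}\{\delta(k+s)\delta(l)+\delta(k)\delta(l+s)\}.$$
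Both bounds are summable over $k$ and $l$ by (4.1). □

Condition (4.1) holds for linear processes with $\sum k|a_k|<\infty$ and innovations in $L^q$, and so for ARMA processes. Under the usual contraction and moment conditions, $\delta_q(k)$ decays geometrically for GARCH, ARMA–GARCH, threshold and bilinear processes [20, 24]. Suppose the pieces are of any of these types and have positive spectral densities. Then Auto-PARM is consistent, and locates every break to within $O_p(1)$, whenever $P\to\infty$ and $P^2\log n=o(n)$.

### 4.2. Long-memory processes

Applying $(1-B)^{-d}$ to the processes above gives ARFIMA and ARFIMA–GARCH models, among others. If $\xi$ itself satisfies (4.1), $g(0)>0$ and $0<d<1/2$, then $n^{-1/2-d}\sum_{t\le nx}X_t$ converges weakly to a nonzero multiple of fractional Brownian motion [25, Theorem 2.1]. So Theorem 3 also applies to these models.

A Gaussian $\xi$ satisfying Assumption 1 has the form $\sigma b(B)^{-1}e_t$ with $e_t$ iid standard normal. It therefore satisfies Assumption 2($r$) for every $r$. This covers fractional Gaussian noise with Hurst index in $[1/2,1)$, for which $g$ is positive and continuously differentiable.

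Finally, let $X_t=(1-B)^{-d}\zeta^{(1)}_t+\zeta^{(2)}_t$, where the two components are independent and satisfy (4.1), and $\zeta^{(1)}$ has a positive spectral density. Then $\xi_t=\zeta^{(1)}_t+(1-B)^d\zeta^{(2)}_t$ and $(1-z)^d\in\mathcal K$, so Proposition 3 applies. Centered log-squared returns in long-memory stochastic volatility models have this form.

## Appendix A: Proofs of propositions and lemmas

*Proof of Proposition 1.* Estimates of this type are classical for smoother weights; see [12] for ARFIMA models and [22] for background. We give a proof under Assumption 1.

If $F=\sum x_ke^{ik\omega}$, then
$$\sum|k||x_k|^2=\iint\frac{|F(\omega)-F(\omega')|^2}{|e^{i\omega}-e^{i\omega'}|^2}.$$
This identity and the Wiener–Lévy theorem show that $\mathcal K$ is an algebra, closed under exponentials and under logarithms of positive functions. Let $x_k$ be the Fourier coefficients of $\log g$. Then $b=\exp(-\sum_{k\ge1}x_kz^k)$ gives the factorization.

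Scale so that $\sigma=1$. For a polynomial $a$, the function $a/\phi_\infty$ lies in the Hardy space $H^2$ and has norm $\|a\|$. In particular,
$$\|\phi\|^2=1+\|\phi-\phi_\infty\|^2\qquad\text{for }\phi\in\mathcal A_p.\tag{A.1}$$

*The first three bounds in (3.2).* The first holds because $f$ is bounded below. Let $\rho=e^{-1/p}$. For $F\in H^2$ and $|z|=\rho$ we have $|F(z)|\le C\sqrt p\,|F|_2$. Hence
$$|a(z)|\le C\sqrt p\,\|a\|\,|1-z|^d\qquad\text{on }|z|=\rho.$$
The reversed polynomial $z^pa(1/z)$ has the same norm, so this bound also holds on $|z|=1/\rho$. On that circle $|1-z|\le C|1-\rho^2z|$. The maximum principle, applied to $a(z)(1-\rho^2z)^{-d}$, gives
$$|a(e^{i\omega})|\le C\sqrt p\,\|a\|\,(|\omega|+1/p)^d.$$
This implies the second and third bounds.

*The fourth bound, assuming $\sigma_p^2-1\le C/p$.* By (A.1), $F=\phi_p/\phi_\infty-1$ has $|F|_2^2\le C/p$. So $|\phi_p(z)|\le C|1-z|^d$ on $|z|=\rho$. For $|y|\le1$,
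$$|1-\rho y|^2-\rho|1-y|^2=(1-\rho)(1-\rho|y|^2)\ge0.$$
As in Rivlin's inequality [19], apply this to each linear factor of $\phi_p$. We get $|\phi_p(e^{i\omega})|^2\le e\,|\phi_p(\rho e^{i\omega})|^2$, and the fourth bound follows.

*The pure fractional case.* Let $\psi_p$ and $\|\cdot\|_0$ be the predictors and the norm for $g\equiv1$, and let $\psi_\infty=(1-z)^d$. By Hosking [11], the partial autocorrelations are $d/(k-d)$ and the coefficients of $1-\psi_p$ are nonnegative. The Durbin–Levinson recursion gives
$$\|\psi_p\|_0^2=\prod_{k>p}\Big(1-\frac{d^2}{(k-d)^2}\Big)^{-1}=1+\frac{d^2+o(1)}p,\qquad\psi_p(1)=\prod_{k\le p}\frac{k-2d}{k-d}\sim\frac{\Gamma(1-d)}{\Gamma(1-2d)}\,p^{-d}.$$
So the fourth bound holds for $\psi_p$. The coefficients of $\psi_p$ converge to those of $\psi_\infty$, and $\psi_p(1)\to\psi_\infty(1)$. Scheffé's lemma gives $|\psi_p-\psi_\infty|_1\to0$.

*The general case.* Let $b'=1/b$, and let $b_s,b'_s$ be the truncations at degree $s$. Their errors tend to zero in $\ell^1$ and are $o(s^{-1/2})$ in $\ell^2$. Choose $s\to\infty$ with $s=o(p)$ such that the $\ell^2$ errors are $o(p^{-1/2})$. We have
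$$w_p\le2+v_p,\qquad\text{where }v_p=(p|\omega|)^{-2d}\,1\{|\omega|<1/p\}\text{ and }\int v_p\le C/p.\tag{A.2}$$
So $\int w_p|b-b_s|^2$ and $\int w_p|b'-b'_s|^2$ are $o(1/p)$.

Put $\tilde\phi=\psi_{p-s}b_s\in\mathcal A_p$. Using $\|ab\|=\|a\|_0$, we get
$$\|\phi_p-\phi_\infty\|\le\|\tilde\phi-\phi_\infty\|\le\|\psi_{p-s}-\psi_\infty\|_0+\|\psi_{p-s}(b-b_s)\|=(d+o(1))p^{-1/2}.$$
This establishes the fourth bound for $\phi_p$. In turn,
$$\|\psi_{p+s}-\psi_\infty\|_0\le\|\phi_pb'_s-\psi_\infty\|_0\le\|\phi_p-\phi_\infty\|+o(p^{-1/2}).$$
These two displays prove the first part of (3.1). They also give $\|\tilde\phi-\phi_p\|^2=\|\tilde\phi\|^2-\sigma_p^2=o(1/p)$. By (3.2), $|\tilde\phi-\phi_p|_1\to0$ and $\tilde\phi(1)-\phi_p(1)=o(p^{-d})$. The claims about $|\phi_p-\phi_\infty|_1$ and $\phi_p(1)$ follow.

Finally, the polynomials $z^{k+1}\phi_k(1/z)/\sigma_k$, $0\le k<p$, form an orthonormal basis of the span of $z,\dots,z^p$. Hence
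$$K_p=\sum_{k<p}\frac{\phi_k(1)^2}{\sigma_k^2}\sim\frac{p\,\phi_p(1)^2}{1-2d}.\qquad\square$$

*Proof of Proposition 2.* Let $|J|=k$ and $D_k(\omega)=\sum_{t=1}^ke^{it\omega}$. Let $U,V$ be linear filters of $\xi$ with spectral densities $f_U,f_V$. Since $g$ is bounded below, Assumption 2($r$) and Parseval's identity give
$$\begin{aligned}\Big\|\sum_{t\in J}U_t\Big\|_{2r}^2&\le C\int f_U|D_k|^2,\\ \Big\|\sum_{t\in J}(U_tV_t-EU_tV_t)\Big\|_r^2&\le C\iint f_U(\omega)f_V(\omega')|D_k(\omega+\omega')|^2.\end{aligned}\tag{A.3}$$
Infinite filters are handled by truncation. Splitting the integral over $\omega'$ at $|\omega'|=1/k$, and then using (A.2), we find
$$\begin{aligned}\sup_\omega\int w_p(\omega')|D_k(\omega+\omega')|^2&\le Ck\{1+(k/p)^{2d}\},\\ \iint w_p(\omega)w_p(\omega')|D_k(\omega+\omega')|^2&\le Ck\chi_{k,p}.\end{aligned}\tag{A.4}$$

Let $\pi_0,\dots,\pi_p$ be a real orthonormal basis of the polynomials of degree at most $p$. Put
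$$\mathbf U_t=\big(\phi_p(B)X_t,\ p^{-1/2}\pi_0(B)X_t,\ \dots,\ p^{-1/2}\pi_p(B)X_t\big)^T.$$
By (3.2), the spectral densities of its coordinates sum to at most $Cw_p$. Every $\beta\in\mathcal B_p$ has $\beta_t=x^T\mathbf U_t+\nu$ with $|x|\le1$ and $|\nu|\le p^{-1/2}$.

Let $F_J$ be the Frobenius norm of $\sum_{t\in J}(\mathbf U_t\mathbf U_t^T-E\mathbf U_t\mathbf U_t^T)$, and let $G_J=|\sum_{t\in J}\mathbf U_t|$. Then
$$M_{n,p}\le\max_J\big(F_J+2p^{-1/2}G_J+G_J^2/|J|\big).$$
Summing (A.3) over the coordinates, by Minkowski's inequality, and using (A.4), we get
$$\|F_J\|_r^2\le Ck\chi_{n,p},\qquad\|G_J\|_{2r}^2\le Ck\{1+(k/p)^{2d}\}\le Ckp\chi_{n,p}.$$

Each $J$ is a union of at most two dyadic intervals of each length $2^l\le|J|$, and there are at most $n2^{-l}$ dyadic intervals of that length. Since $r>2$,
$$\Big\|\max_J(F_J+2p^{-1/2}G_J)\Big\|_r\le C\sum_{2^l\le n}(n2^{-l})^{1/r}(2^l\chi_{n,p})^{1/2}\le C(n\chi_{n,p})^{1/2}.$$
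In the same way,
$$\Big\|\max_J\frac{G_J}{\sqrt{|J|}}\Big\|_{2r}\le C\sum_{2^l\le n}(n2^{-l})^{1/(2r)}\{1+(2^l/p)^d\}\le C\{n^{1/(2r)}\log(2n)+(n/p)^d\}.$$
The square of the last bound is at most $C(n\chi_{n,p})^{1/2}$, because $(n/p)^{2d}\le(n/p)^{1/2+d}$. This proves the bound for $M_{n,p}$.

For $M^W_{n,p}$, note that $w_p/f$ and $|W|^2f'$ are bounded, where $f'$ is the spectral density of $X'$. The spectral densities of the coordinates then sum to at most a constant, and the argument applies with $d=0$.

Finally, if $p\le p'\le2p$, then $\|\phi_p-\phi_{p'}\|^2\le C/p'$. So every element of $\mathcal B_p$ is a combination, with bounded coefficients, of two elements of $\mathcal B_{p'}$. This gives the last assertion. □

*Proof of Lemma 1.* By Minkowski's inequality, it suffices to show that
$$\sum_{|t-\tau_j^o|\le k}Y_t^2\le C(k+\sqrt n)\qquad\text{for all }k\text{ and }j.$$
By the ergodic theorem, $\sup_k\sum_{t=1}^k(X_t^2-2EX_t^2)$ is finite almost surely, and the same is true in reversed time. Stationarity now gives the first claim.

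For the second, cover $[1,2^l]$ by $k$ blocks of length $k=\lceil2^{l/2}\rceil$. By (A.3) and (A.4) with $p=1$, the sum of $X_t^2-EX_t^2$ over a block has $L^r$ norm at most $Ck^{1/2+d}$. The probability that it exceeds $k$ on some block is at most $Ck^{1-r(1/2-d)}$, which is summable in $l$. So almost surely, for large $n$, we have $\sum_{t\in J}X_t^2\le C(|J|+\sqrt n)$ for all intervals $J\subset[1,n]$. □

*Proof of Lemma 2.* Put $\Delta=\phi-\phi_P$, $\nu_i=\phi(1)\mu_i-c$ and $N=1+\sqrt P\|\Delta\|$. On $J_i$ the residual is $\phi(B)X_t+\nu_i$, where $X$ is the $i$-th piece, suitably shifted. By the definition of $M_{n,P}$,
$$\Big|\sum_{t\in J_i}(\phi(B)X_t)^2-k_i(\sigma_P^2+\|\Delta\|^2)\Big|\le MN^2$$
and
$$2\Big|\nu_i\sum_{t\in J_i}\phi(B)X_t\Big|\le2|\nu_i|(k_iM)^{1/2}N\le\eta k_i\nu_i^2+\eta^{-1}MN^2.$$
Sum over $i$ and use $N^2\le2+2PQ/k$. For (3.5), let $\eta\to0$ sufficiently slowly. □

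*Proof of Lemma 3.* We may assume that $\sigma=1$ and $P>p_0$. The bounds below hold with probability tending to one, simultaneously for all intervals $I$ with $|I|\ge\lfloor\epsilon n\rfloor$ and all $p_0<p\le P$.

*The least squares coefficients are bounded in $\ell^2$.* Let $L=KP$ for a large integer constant $K$, and put
$$W(z)=\phi_L(z)\Big(1-L^{-1}\sum_{k=1}^Lz^k\Big).$$
By Proposition 1, we have $W(1)=0$, $|W|\le C$, $|W|^2f\le C$ and $\int|W/\phi_\infty-1|^2\le C/L$. If $\deg a\le P$, then $|a|^2\le(P+1)|a|_2^2$ on the unit circle. So $\|aW\|\ge|a|_2/2$ when $K$ is large.

For one of the pieces, let $Z_t=W(B)X_t$. This is a Gaussian process whose spectral density is bounded uniformly in $n$. Fix an interval $J$ with $n/C\le|J|\le n$, and let $J_1,J_2$ be its first and last $P$ points. Define
$$\Pi_J(\omega)=\sum_{s,t\in J,\ |s-t|\le P}Z_sZ_t\cos((s-t)\omega),\qquad\Pi=\Pi_J-\Pi_{J_1}-\Pi_{J_2}.$$
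Since $\int|a|^2\Pi_J$ is the squared $\ell^2$ norm of the convolution of $a$ with $Z1_J$, we have
$$\sum_{t\in J}(a(B)Z_t)^2\ge\int|a|^2\Pi,\qquad\int|a|^2E\Pi\ge(|J|-P)\|aW\|^2-CP|a|_2^2.$$

Each $\Pi(\omega)$ is a quadratic form in standard normal variables, with Frobenius norm $O(\sqrt{nP})$ and operator norm $O(P)$. It therefore deviates from its mean by more than $C(\sqrt{nPx}+Px)$ with probability at most $2e^{-x}$ [5, Example 2.12]. A trigonometric polynomial of degree $P$ is bounded by twice its largest absolute value at $8P$ equally spaced points. Taking $x=2\log n$ gives $\sup_\omega|\Pi-E\Pi|=o(n)$. Hence $\sum_{t\in J}(a(B)Z_t)^2\ge n|a|_2^2/C$ for all $a$ of degree at most $P$.

Every $I$ contains one of a bounded number of nonrandom intervals of clean times, each of length at least $n/C$. Applying $W(B)$ to the residuals there gives $S(I;\phi,c)\ge n|\phi|_2^2/C$. Since $S(I,p)\le\sum Y_t^2\le Cn$, every least squares fit has $|\phi|_2\le C$.

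*Large orders do not pay for themselves.* We use the method of mixtures [17]. Delete from $I$ the first $p$ times of each true piece, and call the rest $I'$. For $t\in I'$ in piece $j$, write $X_t=X_{t-\tau^o_{j-1},j}$, and let $e_t$ be its standard normal innovation. For $\theta=(a_1,\dots,a_p,\nu_1,\dots,\nu_{m_o+1})$, put
$$S(\theta)=\sum_j\sum_{t\in I'\cap I_j^o}\Big(X_t+\sum_{l=1}^pa_lX_{t-l}+n\nu_j\Big)^2,\qquad S_0=\sum_{t\in I'}e_t^2.$$
Each residual is $e_t$ plus a function of the past of its piece, so $E\exp\{(S_0-S(\theta))/2\}=1$. Integrate over $\theta\sim N(0,p^{-1}\mathbf I)$, apply Markov's inequality and take a union bound over the at most $n^3$ pairs $(I,p)$. This gives
$$\min_\theta\{S(\theta)+p|\theta|^2\}\ge S_0-\log\det(\mathbf I+V/p)-8\log n,$$
where $V$ is the Gram matrix of the regressors.

By Hadamard's inequality and $p>p_0$,
$$\log\det(\mathbf I+V/p)\le p\log(1+Cn/p)+C\log n\le(\tfrac12+o(1))p\log n.$$
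By Kolmogorov's inequality, $S_0\ge|I|-Cp-u_n$, and $u_n=o(p\log n)$. Take $a$ to be the least squares coefficients on $I$, and choose the $\nu_j$ optimally for them. Then $|n\nu_j|\le C\sqrt n$, so $|\theta|\le C$, and $S(\theta)\le S(I,p)$. Therefore
$$S(I,p)\ge|I|-\tfrac23p\log n.$$

Since $p\log n=o(n)$, it follows that $\Lambda(I,p)\ge\frac17p_0\log n$, which is of larger order than $u_n$. On the other hand, (3.13) was proved in case (a), so it applies with the bound $p_0$ in place of $P$. It shows that the order $\lfloor(n/\log n)^{1/2}\rfloor$ has $\Lambda=O(u_n)$ uniformly in $I$. No order above $p_0$ is therefore selected. □
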